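# Common Information in Multiplex Graphs: How Much of What Layers Share Can Be Read from Each of Them?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two layers of a multiplex exchangeable graph on $n$ vertices have positive graphon mutual information, they share order $n^2$ nats. We ask how much of this can be computed from each layer separately. Observers who see one layer each must output the same key of min-entropy $k$ without communicating. For nondegenerate $\alpha$-Hölder graphons, we show that a fixed probability of agreement forces $k\le\frac{1-\alpha}{2\alpha}n\log n+O(n)$, and that this bound is attained. For continuously differentiable graphons that separate the latent positions, we determine the logarithm of the optimal agreement probability up to constant factors, from one bit to order $n^2$ nats. Agreement with probability tending to one is possible exactly when $k=o(n)$. Between the scales $n$ and $\frac12n\log n$, the optimal probability is $\exp\{-(\kappa+o(1))e^{2k/n}\}$, and we find $\kappa$ for any number of layers. It depends only on the pairwise graphons, so a redundant system and a synergistic system can have the same $\kappa$.

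## 1 Introduction

This paper determines how much information can be extracted identically from every layer of a multiplex exchangeable random graph. Skeja and Olhede [1] introduced graphon mutual information and its multivariate extensions for the graph limit model of [2]. They interpret positive interaction information as redundancy, meaning that several layers hold copies of the same information. This interpretation can be put to an operational test. If each layer is handed to a different observer, can the observers find those copies and write down the same string?

For independent and identically distributed sources, the question goes back to Gács and Körner [3] and Witsenhausen [4]. Unless the source has a deterministic common part, not even one fair bit can be extracted with vanishing error. Bogdanov and Mossel [5] showed that for uniform bits with noise rate $\epsilon$, the best probability of agreeing on $k$ nats is $e^{-k\epsilon/(1-\epsilon)}$ up to a polynomial factor, and they raised the question of other sources. Larger alphabets and limited communication are treated in [6, 7]. See [8] for a survey and [9] for recent examples of mutual information that cannot be extracted. Recent work on multiplex graphons concerns estimation and tests of dependence [10, 11]. We know of no earlier bounds on the agreement probability for the model of [1].

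The classical theory does not settle this case, because the edges are independent only given latent positions that nobody observes. For a smooth graphon, each layer reveals each of the $n$ positions to accuracy $n^{-1/2}$. One might therefore expect $\frac12n\log n$ common nats. However, the Euclidean error in the whole latent vector is of order one, and this is the scale at which consistent rounding of the unit cube breaks down. The result is a window of width $n$ in which the agreement probability is bounded away from zero and one, followed by a doubly exponential decay. Rougher graphons can share more, although they are harder to estimate.

Several of our tools are borrowed. We control edge noise by hypercontractivity, as in [5]. Our keys use the ball carving of [12], and the role of Euclidean distance in high-dimensional rounding is known from [13]. The Hölder bound uses Nash's frequency splitting [14]. The smooth bound adapts the transport proofs of geometric and entropy inequalities in [15, 16, 17], and the estimators use Le Cam's nets and one-step correction [18]. The main additional ingredients are a variance bound for simultaneous perturbations of all latent positions (Lemma 2) and a transport inequality in which each layer moves the positions differently (Lemma 4).

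The paper has six sections. Section 2 gives the model and defines common information. Section 3 treats Hölder graphons. Section 4 gives the agreement probability at all scales for smooth graphons, together with the exact constant. Section 5 relates that constant to correlation, redundancy and synergy, and Section 6 concludes. The proofs of the theorems are in the appendices.

## 2 Notation and preliminaries

Graphs are simple and have vertex set $[n]$. Logarithms are natural, $|\cdot|$ is the Euclidean norm of a vector, $\circ$ is the entrywise product, and $\mathbf 1$ is the vector of ones. The model and the number $d\ge2$ of layers are fixed, and $n$ is sufficiently large. Positive constants $c,C$ may depend on the model and may change from line to line.

### 2.1 Multivariate graph limit model

A *system of graphons* is a symmetric measurable map $p$ from $[0,1]^2$ to the probability laws on $\{0,1\}^d$. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. Given $\xi$, the vectors $(A^{(1)}_{ij},\dots,A^{(d)}_{ij})$, $i<j$, are independent with laws $p(\xi_i,\xi_j)$. The layer $G_\ell$ has adjacency matrix $A^{(\ell)}$.

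Write $W^{(\ell)}$ for the probability of an edge in layer $\ell$, and $W^{(\ell\ell')}$ for the probability of an edge in both $\ell$ and $\ell'$. The covariance matrix $\Sigma(x,y)$ of $p(x,y)$ has entries $W^{(\ell\ell')}-W^{(\ell)}W^{(\ell')}$. The graphon mutual information of the first two layers is $\mathrm I=I(A^{(1)}_{12};A^{(2)}_{12}\mid\xi_1,\xi_2)$, and $I(G_1;G_2)=\binom n2\mathrm I+o(n^2)$ by [1, Corollary 1]. As in [1], $\mathcal F^\alpha(M)$ denotes the graphons that are $\alpha$-Hölder with constant $M$.

**Definition 1 (Nondegenerate system).** A system is nondegenerate if there is $\varepsilon_0>0$ such that every eigenvalue of every $\Sigma(x,y)$ is at least $\varepsilon_0$.

This excludes identical layers and implies $\varepsilon_0\le W^{(\ell)}\le1-\varepsilon_0$. It allows percolated layers, and the `xor` of two conditionally independent layers, when the edge probabilities stay away from zero and one.

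**Definition 2 (Regular system).** A nondegenerate system is regular if $p$ is continuous, each $W^{(\ell)}$ is continuously differentiable, and
$$\|W^{(\ell)}(x,\cdot)-W^{(\ell)}(x',\cdot)\|_{L^2}\ge c|x-x'|\qquad\text{for all }\ell,x,x'.\tag{1}$$

No monotonicity of the degrees is assumed.

### 2.2 Common information

**Definition 3 (Agreement probability and common information).** A *$k$-key* for layer $\ell$ is a function $K_\ell$ of $G_\ell$ with $\max_z\mathbb P(K_\ell=z)\le e^{-k}$. The function may depend on the model. Define
$$\mathsf a_n(k)=\max\mathbb P(K_1=\dots=K_d),\qquad \mathrm C_n(q)=\sup\{k:\mathsf a_n(k)\ge q\},$$
where the maximum is over $k$-keys and is zero if there are none.

The min-entropy formulation is that of [5]. We put $c_0=\varepsilon_0/4$. For $k\le c_0n^2$, each value of $G_\ell$ has probability at most $e^{-k}/2$, so $k$-keys exist.

## 3 Common information of Hölder multiplex graphs

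We begin with the smoothness class in which [1] estimates its information measures.

**Theorem 1.** *Let $0<\alpha\le1$, $M>0$ and $k_\alpha=\frac{1-\alpha}{2\alpha}n\log n$.*

*(a) If the system is nondegenerate and $W^{(1)}\in\mathcal F^\alpha(M)$, then*
$$\mathsf a_n(k_\alpha+Rn)\le Ce^{-cR}\qquad\text{for all }R\ge0.$$
*The constants depend only on $\alpha$, $M$ and $\varepsilon_0$.*

*(b) If $\alpha<1$, there is $W\in\mathcal F^\alpha(M)$ with values in $[\frac14,\frac34]$ such that every nondegenerate system with $W^{(1)}=\dots=W^{(d)}=W$ satisfies*
$$\mathsf a_n(k_\alpha-Rn)\ge1-Ce^{-R}\qquad\text{for }0\le R\le k_\alpha/n.$$

*Proof.* See Appendix I.A. ∎

Thus, for each fixed $q\in(0,1)$, we have $\mathrm C_n(q)\le k_\alpha+O(n)$ throughout the class, with equality for some systems. Smoothness of a single layer suffices for the bound. The graphon mutual information has no effect on the leading term: part (b) covers both conditionally independent and strongly correlated layers.

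## 4 Common information of regular multiplex graphs

### 4.1 The agreement probability at all scales

Theorem 1 describes the extremal behaviour in a class. The next result holds for each regular system.

**Theorem 2.** *For a regular system, $c\,\psi_n(k)\le-\log\mathsf a_n(k)\le C\,\psi_n(k)$, where*
$$\psi_n(k)=\begin{cases}\sqrt{k/n},&\log2\le k\le n,\\ e^{2k/n},&n<k\le\frac12n\log n,\\ n+k-\frac12n\log n,&\frac12n\log n<k\le c_0n^2.\end{cases}$$

*Proof.* See Appendix I.B. ∎

The smallest error for a key of bounded min-entropy $k\ge\log 2$ is therefore of order $n^{-1/2}$. For every fixed $R>0$, the probability $\mathsf a_n(Rn)$ stays away from both zero and one. The linear exponent of the classical theory appears only in the third range. Block models behave differently: if each layer allows exact recovery of the same balanced partition, that partition provides order $n$ nats with vanishing error.

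### 4.2 The agreement constant

Let $D(x,y)$ be the diagonal matrix with entries $\partial_xW^{(\ell)}(x,y)$. For a probability vector $w\in\mathbb R^d$, put
$$S_w=(\operatorname{diag}w-ww^T)\circ\Sigma.$$
The Schur product theorem gives $S_w\succeq\varepsilon_0\operatorname{diag}(w_\ell(1-w_\ell))$. When all $w_\ell>0$, define
$$J_w(x)=\int_0^1(DS_w^{-1}D)(x,y)\,dy,\qquad v_w(x)=\mathbf 1^TJ_w(x)^{-1}\mathbf 1.$$
By (1), $J_w(x)$ is positive definite, so $v_w$ is continuous and positive.

**Definition 4 (Agreement constant).** The agreement constant of a regular system is
$$\kappa=\pi e\,\sup_{w>0}V_w,\qquad V_w=\exp\int_0^1\log v_w(x)\,dx.$$

To interpret $v_w$, note that weighted least squares gives
$$v_w(x)=\min\Big\{\int_0^1 b^TS_wb\,dy\ :\ \int_0^1 Db\,dy=\mathbf 1\Big\},\tag{2}$$
with minimizer $b=S_w^{-1}DJ_w^{-1}\mathbf 1$. Moreover,
$$b^TS_wb=\sum_{\ell<\ell'}w_\ell w_{\ell'}\operatorname{Var}_{p(x,y)}\big(b_\ell A^{(\ell)}-b_{\ell'}A^{(\ell')}\big).$$
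Thus $v_w$ measures how close *to one another* the layers can bring locally unbiased estimates of a latent position.

**Theorem 3.** *For a regular system, $0<\kappa<\infty$. If $k/n\to\infty$ and $e^{2k/n}=o(n)$, then*
$$-\log\mathsf a_n(k)=(\kappa+o(1))\,e^{2k/n}.$$

*Proof.* See Appendix I.C. ∎

Inverting Theorems 2 and 3 gives the common information.

**Corollary 1.** *For a regular system, $\mathrm C_n(1-\epsilon)$ is of order $\epsilon^2n$ for $Cn^{-1/2}\le\epsilon\le\frac12$. If $m\to\infty$ and $m=o(n)$, then*
$$\mathrm C_n(e^{-m})=\frac n2\log\frac m\kappa+o(n).$$

## 5 Common information and multiplex graph structure

### 5.1 Correlated and percolated layers

The systems in the following examples are assumed regular.

**Example 1 (Equicorrelated layers).** Suppose that all layers have graphon $W$ and that each pair has constant conditional edge correlation $\rho$. Let $\mathcal I(x)=\int(\partial_xW)^2/(W(1-W))\,dy$. Then $v_w=(1-\rho)(1-|w|^2)/\mathcal I$, and
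$$\kappa=\pi e\,(1-\rho)\Big(1-\frac1d\Big)\exp\Big(-\int_0^1\log\mathcal I(x)\,dx\Big).$$
Moving $\rho$ below zero makes the graphon mutual information positive, yet makes agreement harder.

**Example 2 (Percolated layers).** Let $G_1$ have graphon $W$, and let $G_2$ retain each edge of $G_1$ independently with probability $s\in(0,1)$. Then
$$\operatorname{Var}(b_1A^{(1)}-b_2A^{(2)})=(b_1-sb_2)^2W(1-W)+b_2^2s(1-s)W.$$
The minimum in (2) has $b_1=sb_2\propto\partial_xW/W$, which gives
$$\kappa=\frac{\pi e}4\cdot\frac{1-s}s\,\exp\Big\{-\int_0^1\log\Big(\int_0^1\frac{(\partial_xW)^2}W\,dy\Big)dx\Big\}.$$
These weights differ from the likelihood weights $\partial_xW/(W(1-W))$. The observer of $G_1$ gives up accuracy in order to make errors similar to those of the other observer.

### 5.2 Synergy and redundancy

For three layers, the graphon interaction information of [1] is the sum of the pairwise graphon mutual informations minus the graphon total correlation. The latter is the average relative entropy of $p(x,y)$ with respect to the product of its marginals. Positive values are read as redundancy and negative values as synergy.

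**Corollary 2.** *There are two regular three-layer systems with the same agreement constant, one with positive and one with negative graphon interaction information.*

*Proof.* Write $s_\ell=2A^{(\ell)}-1$, and let $p(x,y)$ give the sign vector $s$ probability
$$\tfrac18\big\{1+\epsilon(x+y)(s_1+s_2+s_3)+\rho(s_1s_2+s_1s_3+s_2s_3)+\beta s_1s_2s_3\big\},$$
where $\beta\in\{0,\rho\}$. At $\epsilon=0$, expanding $(1+u)\log(1+u)$ shows that the interaction information is $\rho^3-\beta^2/2+O(\rho^4)$. For small $\rho>0$, the two choices of $\beta$ give opposite signs. These signs persist for small $\epsilon>0$, and both systems are then regular. Neither $D$ nor $\Sigma$ depends on $\beta$. ∎

## 6 Conclusion

In a nondegenerate Hölder multiplex graph, the order $n^2$ information measured by graphon mutual information cannot be extracted from the separate layers with any fixed probability. The extractable amount is governed by the geometry of the latent positions. For regular systems, dependence between edges affects only the constants, and dependence beyond pairs does not affect $\kappa$.

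We have not determined the constants in the first and third ranges of Theorem 2. Sparse and degenerate systems are not covered, and our keys are not claimed to be computable in polynomial time.

# Appendices

## I Proofs

The constructions of keys use Lemmas 5–8, which are proved independently in Appendix II. For the upper bounds on $\mathsf a_n(k)$, fix optimal $k$-keys and write
$$F^{(\ell)}_z(\xi)=\mathbb P(K_\ell=z\mid\xi),\qquad F_z(\xi)=\mathbb P(K_1=\dots=K_d=z\mid\xi).$$

**Lemma 1.** *For a nondegenerate system there is $\gamma=\gamma(\varepsilon_0)\in(0,1)$ such that*
$$F_z\le\big(F^{(1)}_zF^{(2)}_z\big)^{(1+\gamma)/2},\qquad\sum_zF_z\le\Big(\sum_z(F_z^{(1)})^2\Big)^{\gamma/2}.$$

*Proof.* Condition on $\xi$. The correlation of $A^{(1)}_{ij}$ and $A^{(2)}_{ij}$ has modulus at most $r^2:=1-\varepsilon_0$. Expand $f(G_1)$ and $g(G_2)$ in products of standardized edge variables. This gives $\mathbb E[fg\mid\xi]\le\|U_rf\|_2\|U_rg\|_2$, where $U_r$ multiplies terms of degree $j$ by $r^j$.

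The general hypercontractivity theorem [19, Chapter 10] applies to products of finite spaces whose atoms have probability at least $\varepsilon_0$. It states that $\|U_rf\|_2\le\|f\|_{q/(q-1)}$ if $q>2$ and $r\le(q-1)^{-1/2}\varepsilon_0^{1/2-1/q}$. This condition holds for $q$ close to $2$. Taking indicators proves the first inequality with $\gamma=1-2/q$.

By Cauchy–Schwarz, $\sum_zF_z\le(\sum_z(F_z^{(1)})^{1+\gamma})^{1/2}$. Jensen's inequality with weights $F_z^{(1)}$ gives the second inequality. ∎

### I.A Proof of Theorem 1

The next lemma permits all the latent positions to vary at once, even though two typical conditional laws of the graph may then be nearly singular.

**Lemma 2.** *Let $\xi_i\in I_i$ be independent, with arbitrary laws. Let $G$ be generated from a graphon $W$ with values in $[\varepsilon_0,1-\varepsilon_0]$ and oscillation at most $\delta/\sqrt n$ on each $I_i\times I_j$. Then every function $f$ satisfies*
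$$\operatorname{Var}\big(\mathbb E[f(G)\mid\xi]\big)\le C(\varepsilon_0)\,\delta\,\mathbb Ef(G)^2.$$

*Proof.* Put $F(\xi)=\mathbb E[f\mid\xi]$, and let $\xi'$ be an independent copy of $\xi$. For $s\in\{0,1\}^n$, let $\xi^s$ use $\xi'_i$ where $s_i=1$ and $\xi_i$ elsewhere. Write
$$F(\xi^s)=\sum_{T\subseteq[n]}\Delta_T\prod_{i\in T}s_i.$$
By Möbius inversion, $\mathbb E[\Delta_T\mid\xi']$ is the component of $F(\xi')$ indexed by $T$ in the Hoeffding decomposition. Hence $\operatorname{Var}F\le\mathbb E\sum_{T\ne\emptyset}\Delta_T^2$.

Fix $\xi,\xi'$. Expand $f=\sum_H\hat f(H)\prod_{e\in H}\chi_e$ over edge sets $H$, with the edge variables $\chi_e$ standardized under $\xi$. Under $\xi^s$, the mean of $\chi_e$ for $e=\{i,j\}$ has the form
$$a_{e,\{i\}}s_i+a_{e,\{j\}}s_j+a_{e,\{i,j\}}s_is_j.$$
Each squared coefficient is at most $u/(3n)$, where $u=C\delta^2$. We may assume $e^3\sqrt u\le1$, since otherwise the claim is trivial. It follows that
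$$\Delta_T=\sum_{(H,\omega)\to T}\hat f(H)\prod_{e\in H}a_{e,\omega(e)}.$$
Here $\omega$ selects a nonempty subset of each $e\in H$, and $(H,\omega)\to T$ means that these subsets have union $T$. Cauchy–Schwarz gives
$$\Delta_T^2\le\Big(\sum_{(H,\omega)\to T}3^{-|H|}\hat f(H)^2\Big)\Big(\sum_{(H,\omega)\to T}(u/n)^{|H|}\Big).$$
In the second factor, $|H|\ge|T|/2$ and every edge of $H$ meets $T$. For $T\neq\emptyset$, that factor is therefore at most $u^{|T|/2}(1+3/n)^{n|T|}\le e^3\sqrt u$. The first factors sum over $T$ to $\sum_H\hat f(H)^2=\mathbb E[f^2\mid\xi]$. Taking expectations completes the proof. ∎

**Part (a).** Represent $\xi_i$ as twice the distance from $0$ of a uniform point $\vartheta_i\in\mathbb R/\mathbb Z$. For small $\delta>0$, put $h=(\delta/\sqrt n)^{1/\alpha}$. Obtain $Y$ from $\vartheta$ by adding independent uniform variables on $[-h,h]$. Given $Y$, the $\vartheta_i$ are independent and lie in arcs of length $2h$. Applying Lemma 2 conditionally on $Y$ and summing over $z$ yields
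$$\mathbb E\sum_z(F_z^{(1)})^2\le C\delta+\sum_z\mathbb E\big(\mathbb E[F_z^{(1)}\mid Y]\big)^2.$$

The conditional expectation is a convolution on the torus. Since $(\sin u/u)^2\le(1+u^2/3)^{-1}$, its squared Fourier multiplier at $j\in\mathbb Z^n$ is at most $(1+h^2|j|^2)^{-1}$. By Parseval's identity, the frequencies with $|j|>h^{-1}\delta^{-1/2}$ contribute at most $\delta$ in total.

At each remaining frequency, the squared Fourier coefficients sum over $z$ to at most $\sum_z\mathbb P(K_1=z)^2\le e^{-k}$. Comparison with the volume of a ball bounds the number of these frequencies by
$$\Big(C+\frac C{h\sqrt{\delta n}}\Big)^n\le\big(C\delta^{-1/2-1/\alpha}\big)^ne^{k_\alpha}.$$
Take $k=k_\alpha+Rn$ and $\delta=e^{-\alpha R/2}$. For $R$ larger than a constant,
$$\mathbb E\sum_z(F_z^{(1)})^2\le Ce^{-\alpha R/2}+(Ce^{-R/4})^n\le Ce^{-cR}.$$
Lemma 1 and Jensen's inequality give the claim. For bounded $R$ it is trivial.

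**Part (b).** By Assouad's embedding theorem [20], there are an integer $s$ and a map $\Psi:[0,1]\to\mathbb R^s$ with
$$c|x-x'|^\alpha\le|\Psi(x)-\Psi(x')|\le C|x-x'|^\alpha.$$
Centre $\Psi$ so that it has integral zero. Let $P_r$ be the orthonormal Legendre polynomial of degree $r$ on $[0,1]$, and set
$$W(x,y)=\frac12+\epsilon\Big\{x+y-1+\sum_{r=1}^s\big(\Psi_r(x)P_r(y)+P_r(x)\Psi_r(y)\big)\Big\}.$$
For small $\epsilon>0$, this graphon lies in $\mathcal F^\alpha(M)$ and has the required range. For some polynomials $q_r$,
$$\int W(x,y)\,dy=\tfrac12+\epsilon(x-\tfrac12),\qquad\int W(x,y)P_r(y)\,dy=\epsilon\Psi_r(x)+q_r(x).$$

In any one layer, inverting the first identity at the observed degrees and clipping to $[0,1]$ gives estimates $\bar\xi_i$. Their errors are $O(n^{-1/2})$ in $L^{2/\alpha}$. By Hoeffding's and Minkowski's inequalities,
$$\hat\Psi_{ir}=\epsilon^{-1}\Big(\frac1{n-1}\sum_{j\ne i}A_{ij}P_r(\bar\xi_j)-q_r(\bar\xi_i)\Big)$$
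estimates $\Psi_r(\xi_i)$ at the same rate.

Let $Z_i$ minimize $|\Psi(x)-\hat\Psi_i|$ over $x$. Then $c|Z_i-\xi_i|^\alpha\le2|\hat\Psi_i-\Psi(\xi_i)|$, so $\mathbb E|Z_i-\xi_i|^2\le Cn^{-1/\alpha}$. Consequently $\mathbb E|Z-\xi|\le Ce^{-k_\alpha/n}$. Lemma 6 with $N=n$ gives the claim. ∎

### I.B Proof of Theorem 2

**Step 1: upper bound on agreement for $k\le n$.** Let $\Omega_z=\{\xi:F_z^{(1)}(\xi)\ge3/4\}$. Its volume is at most $\frac43e^{-k}\le\frac23$. The relative entropy between the laws of $G_1$ given $\xi$ and given $\xi'$ is at most $Cn|\xi-\xi'|^2$. If $\xi$ and $\xi'$ lie in different sets $\Omega_z$, these laws have total variation distance at least $\frac12$. By Pinsker's inequality, the $t$-neighbourhoods of the $\Omega_z$ are disjoint for $t=c/\sqrt n$.

Let $\Phi$ be the standard normal distribution function. Transfer Gaussian isoperimetry [21] to the cube by applying the contraction $\Phi$ to each coordinate. It shows that a set of volume $\Phi(-a)$ has a $t$-neighbourhood in the cube of volume at least $\Phi(t-a)$.

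The function $\Phi'(u)/\Phi(-u)$ is positive, increasing and at least $u$. Hence $\Phi(-a)\le\frac43e^{-k}$ implies $\Phi(t-a)\ge e^{ct\sqrt k}\Phi(-a)$. It follows that $\bigcup_z\Omega_z$ has volume at most $e^{-c\sqrt{k/n}}$. Outside this union, Lemma 1 gives $\sum_zF_z\le(3/4)^{\gamma/2}$. Therefore $1-\mathsf a_n(k)\ge c\sqrt{k/n}$.

**Step 2: a transport inequality.** Fix a probability vector $w$ with positive entries. Constants may now depend on $w$.

**Lemma 3.** *Let $p$ be a law on $\{0,1\}^d$ with covariance $\Sigma\succeq\varepsilon_0I$. For $t\in\mathbb R^d$ with $|t|\le c$, there are laws $r_1,\dots,r_d$ on $\{0,1\}^d$ such that $r_\ell(a_\ell=1)=p(a_\ell=1)+t_\ell$ and*
$$\prod_\ell r_\ell^{w_\ell}\ge e^{-\Lambda}p,\qquad\Lambda=\tfrac12(w\circ t)^TS_w^{-1}(w\circ t)+C|t|^3.$$
*The constants are uniform in $p$.*

*Proof.* For $u\in\mathbb R^d$, put $f_\ell(a)=u_\ell a_\ell-\sum_jw_ju_ja_j$ and $r_\ell\propto pe^{f_\ell}$. Since $\sum_\ell w_\ell f_\ell=0$, we have $\prod_\ell r_\ell^{w_\ell}=e^{-\Lambda_0}p$ with
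$$\Lambda_0=\sum_\ell w_\ell\log\mathbb E_pe^{f_\ell}=\tfrac12u^TS_wu+O(|u|^3).$$
The map from $u$ to the marginal shifts $t$ has derivative $(\operatorname{diag}w)^{-1}S_w$ at zero. Its second derivatives and the inverse of this matrix are uniformly bounded. The inverse function theorem gives a solution $u=S_w^{-1}(w\circ t)+O(|t|^2)$. ∎

Let $m=\max\{1,-\log\mathsf a_n(k)\}$, which we may assume finite. Let $\mathbb Q$ be the law conditioned on agreement, and let $K$ be the common key. Under $\mathbb Q$, the pair $(K,\xi)$ has density $F_z(\xi)/\mathsf a_n(k)\le e^mF_z(\xi)$.

Lemma 1 gives $\sum_zF_z^{1/(1+\gamma)}\le1$, and hence $\mathbb E_{\mathbb Q}F_K(\xi)^{-\gamma/(1+\gamma)}\le e^m$. Write $h$ for differential entropy under $\mathbb Q$. Since $\int F_z\le e^{-k}$, Jensen's inequality yields
$$-h(\xi\mid K)=\mathbb E_{\mathbb Q}\log\frac{F_K(\xi)}{\int F_K}\ge k-(1+1/\gamma)m.\tag{3}$$

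Fix an integer $B\ge1$ and a number $L\ge1$, and let $1\le\tau\le\sqrt{2n}$. Divide $[0,1]$ into $B$ equal intervals. Let $y_i$ be the midpoint of the interval containing $\xi_i$, and put $\mathcal G_i=\sigma(K,y,\xi_1,\dots,\xi_{i-1})$. Let $X_L$ be a standard normal variable conditioned on $[-L,L]$, and let $h_L$ be its differential entropy.

Let $T_i$ be the nondecreasing function of $\xi_i$ that carries its $\mathbb Q$-law given $\mathcal G_i$ to the law of $\tau X_L$. On null conditionings, set it to zero. It is Lipschitz in $\xi_i$, and its derivative $T_i'$ is the ratio of the two densities. The chain rule for entropy, the inequality $h(\xi\mid K,y)\le h(\xi\mid K)$ and (3) give
$$\frac1n\sum_i\mathbb E_{\mathbb Q}\log T_i'\ge h_L+\log\tau+\frac{k-Cm}n.\tag{4}$$

Extend each $W^{(\ell)}$ to a symmetric $C^1$ function with values in $(0,1)$ on a neighbourhood of the square. This extends $F_z^{(\ell)}$ and preserves $\sum_zF_z^{(\ell)}=1$.

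Consider functions $g_i$ of $(K,y,\xi_1,\dots,\xi_i)$ that are Lipschitz in $\xi_i$, with derivative $g_i'$, and satisfy
$$|g_i|\le2L\tau,\qquad\mathbb E_{\mathbb Q}[g_i\mid\mathcal G_i]=0,\qquad\mathbb E_{\mathbb Q}[g_i^2\mid\mathcal G_i]\le\tau^2.\tag{5}$$
For a fixed continuous $\lambda:[0,1]\to\mathbb R^d$, put
$$\xi_i^{(\ell)}=\xi_i+\frac{\lambda_\ell(y_i)g_i}{nw_\ell},\qquad t^{ij}_\ell=W^{(\ell)}(\xi_i^{(\ell)},\xi_j^{(\ell)})-W^{(\ell)}(\xi_i,\xi_j).$$
These shifts are $O(n^{-1/2})$. Let $\Lambda_{ij}$ be the quantity in Lemma 3 for $p(\xi_i,\xi_j)$ and $t^{ij}$.

**Lemma 4.** *If $1+\lambda_\ell(y_i)g_i'/(nw_\ell)\ge\frac12$ for all $i,\ell$, then*
$$\sum_{i,\ell}w_\ell\,\mathbb E_{\mathbb Q}\log\Big(1+\frac{\lambda_\ell(y_i)g_i'}{nw_\ell}\Big)\le m+CBL\tau+\mathbb E_{\mathbb Q}\sum_{i<j}\Lambda_{ij}.\tag{6}$$

*Proof.* Fix $K=z$ and $y$. The map $\xi\mapsto\xi^{(\ell)}$ is triangular and increasing in each diagonal variable. It sends the box of side $1/B$ centred at $y$ into the concentric box of side $1/B+CL\tau/n$. Denote its Jacobian by $\mathrm{Jac}_\ell$. Change variables one coordinate at a time, starting with the last, and sum over $z$ and $y$. This gives
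$$\mathbb E_{\mathbb Q}\frac{F_K^{(\ell)}(\xi^{(\ell)})\,\mathrm{Jac}_\ell}{F_K(\xi)}\le e^m(1+CBL\tau/n)^n.\tag{7}$$

Now fix $z$ and $\xi$, and take the product over all edges of the laws $r_\ell$ from Lemma 3. Under this product, layer $\ell$ has the law generated by $\xi^{(\ell)}$. Hölder's inequality on the event $\{K_1=\dots=K_d=z\}$ gives
$$F_z(\xi)\,e^{-\sum\Lambda_{ij}}\le\prod_\ell F_z^{(\ell)}(\xi^{(\ell)})^{w_\ell}.$$
Combining this with (7) and the weighted arithmetic–geometric mean inequality, we obtain
$$\mathbb E_{\mathbb Q}\Big[e^{-\sum\Lambda_{ij}}\prod_\ell\mathrm{Jac}_\ell^{w_\ell}\Big]\le e^{m+CBL\tau}.$$
Jensen's inequality proves (6). ∎

Take $g_i=T_i$ and $\lambda=w$. Since $\Lambda_{ij}\le C(g_i^2+g_j^2)/n^2$, Lemma 4 gives
$$\sum_i\mathbb E_{\mathbb Q}\log(1+T_i'/n)\le m+C_{B,L}\tau^2.\tag{8}$$

**Step 3: upper bound on agreement for $k>n$.** Take $w$ uniform, $B=L=1$ and $\tau^2=\min(m,n)$. The function $u\mapsto\log(1+e^u/n)$ is increasing and convex, so (4) and (8) imply
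$$n\log\big(1+c\tau e^{(k-Cm)/n}/n\big)\le Cm.$$
If $m\le n$, this gives $e^{2k/n}\le Cm$. If $m>n$, it gives $k-\frac12n\log n\le Cm$. In both cases $\psi_n(k)\le Cm$. By Step 1 and monotonicity, $-\log\mathsf a_n(k)\ge c$, so $m\le-C\log\mathsf a_n(k)$.

**Step 4: construction of keys.** The vector $\zeta$ with entries $|2\xi_i-1|$ is uniform on the cube and is unchanged by $\xi\mapsto\mathbf 1-\xi$. By Lemma 8(a), each layer has an estimator $Z^{(\ell)}$ with $\mathbb E|Z^{(\ell)}-\zeta|^2\le C$.

For $k\le n$, retain the $N=\lceil k\rceil$ coordinates whose mean squared errors, summed over the layers, are smallest. Their total is at most $CN/n$. Lemma 6 gives $\mathsf a_n(k)\ge1-C\sqrt{k/n}$, which suffices for $k\le cn$.

Next, choose a constant $r$ such that $\mathcal E=\{\max_\ell|Z^{(\ell)}-\zeta|\le r\}$ has probability at least $\frac12$. Let $cn\le k\le k_*=\frac12n\log n-C_1n$, and put $\sigma=\sigma_0e^{-k/n}$, with $\sigma_0$ as in (11). For large $C_1$ we have $n\sigma^2\ge4(r+1)^2$. By (11), Lemma 5 then applies with $N=n$ and $\theta=e^{-2n}$. On $\mathcal E$, part (ii) of that lemma gives
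$$\Pi\ge c\,e^{-(r+1)^2/\sigma^2}\ge c\,e^{-n/4}.$$
The term involving $\theta$ is thus negligible, and $-\log\mathsf a_n(k)\le Ce^{2k/n}$.

Finally, let $k_*<k\le c_0n^2$. Split every level set of the optimal $k_*$-keys into $N'=\lceil2e^{k-k_*}\rceil$ pieces, assigning each graph in turn to a lightest piece. Each piece has probability at most $e^{-k_*}/N'+e^{-k}/2\le e^{-k}$. Label the pieces by independent random permutations and append the labels to the keys. On average, this multiplies the agreement probability by $(N')^{1-d}$. Hence $-\log\mathsf a_n(k)\le Cn+(d-1)(k-k_*)\le C\psi_n(k)$. ∎

### I.C Proof of Theorem 3

**Step 1: upper bound on agreement.** By Theorem 2, $m=-\log\mathsf a_n(k)$ tends to infinity and is $o(n)$. Use the construction of Appendix I.B with fixed $w,B,L$ and $\tau=\sqrt{2m}$. Define $g_i$ by
$$g_i'=\min(T_i',\sqrt{mn}),\qquad\mathbb E_{\mathbb Q}[g_i\mid\mathcal G_i]=0.$$
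The increments of $g_i$ are bounded by those of $T_i$, so (5) holds. Bernoulli's inequality gives
$$\log T_i'-\log g_i'\le\log\Big(1+\frac{T_i'}{\sqrt{mn}}\Big)\le\sqrt{\frac nm}\,\log\Big(1+\frac{T_i'}n\Big).$$
Together with (4) and (8), this shows that
$$\frac1n\sum_i\mathbb E_{\mathbb Q}\log g_i'\ge h_L+\log\tau+\frac kn-o(1).\tag{9}$$

Choose $\lambda=J_w^{-1}\mathbf 1/\sqrt{v_w}$, so that $\mathbf 1^T\lambda=\sqrt{v_w}$ and $\lambda^TJ_w\lambda=1$. Some entries of $\lambda$ may be negative. Lemma 4 still applies because $0\le g_i'/n\le\sqrt{m/n}\to0$.

Since $\mathbb Q\le e^m\mathbb P$ and $m=o(n)$, Hoeffding's inequality shows that the fraction of positions in each interval tends to $1/B$ in $\mathbb Q$-probability. Below, $\epsilon_B$ denotes quantities that tend to zero as $B\to\infty$. By (9) and Jensen's inequality, the left side of (6) is at least
$$\frac{1-o(1)}n\sum_i\mathbb E_{\mathbb Q}\big[\sqrt{v_w(y_i)}\,g_i'\big]\ge(1-\epsilon_B-o(1))\,\tau e^{h_L+k/n}\sqrt{V_w}.$$

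For the right side, uniform continuity of $D$ gives
$$n\,w\circ t^{ij}=g_iD(y_i,y_j)\lambda(y_i)+g_jD(y_j,y_i)\lambda(y_j)+O\big(\epsilon_B(|g_i|+|g_j|)\big).$$
We may also replace $S_w^{-1}(\xi_i,\xi_j)$ by $S_w^{-1}(y_i,y_j)$ with error $\epsilon_B$. By (5), $\mathbb E_{\mathbb Q}[g_ig_j\mid K,y]=0$ for $i\ne j$, so the cross terms vanish. The cubic terms in the $\Lambda_{ij}$ total $o(\tau^2)$. Therefore
$$\mathbb E_{\mathbb Q}\sum_{i<j}\Lambda_{ij}\le\frac{\tau^2}2\Big(\int_0^1\lambda^TJ_w\lambda\,dx+\epsilon_B+o(1)\Big)=m(1+\epsilon_B+o(1)).$$

As $BL\tau=o(m)$, inequality (6) becomes
$$\sqrt{2mV_w}\,e^{h_L+k/n}\le2m(1+\epsilon_B+o(1)).$$
Let $n\to\infty$, then $B\to\infty$, and then $L\to\infty$, so that $e^{2h_L}\to2\pi e$. We obtain $\liminf me^{-2k/n}\ge\pi eV_w$. Taking the supremum over $w$ gives $\liminf me^{-2k/n}\ge\kappa$.

**Step 2: a dual formula for $\kappa$.** Let $\mathcal B$ be the set of continuous $b:[0,1]^2\to\mathbb R^d$ such that
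$$\int_0^1 D(x,y)b(x,y)\,dy=\phi'(x)\mathbf 1$$
for some $C^1$ function $\phi$ with $\phi'>0$ and $\int\log\phi'\ge0$. This set is convex. Put
$$\Gamma_{\ell\ell'}(b)=\iint b_\ell b_{\ell'}\Sigma_{\ell\ell'},\qquad\mathcal R(b,w)=\iint b^TS_wb=\sum_\ell w_\ell\Gamma_{\ell\ell}-w^T\Gamma w.$$
The function $\mathcal R$ is continuous, convex in $b$, and concave in $w$ on the closed simplex.

For $w>0$, (2) and Jensen's inequality give $\inf_b\mathcal R(b,w)=V_w$, attained with $\phi'=(V_w/v_w)^{1/2}$. A finite concave function has the same supremum on the simplex as on its interior. Since the simplex is compact, Sion's minimax theorem [22] gives
$$\inf_{b\in\mathcal B}\max_w\mathcal R(b,w)=\kappa/(\pi e).\tag{10}$$
In particular $0<\kappa<\infty$.

**Step 3: estimators that are close to one another.** Fix $b\in\mathcal B$, its function $\phi$, and a small $\eta>0$. Choose a polynomial $\tilde b$ uniformly within $\eta$ of $b$. Put $\bar A^{(\ell)}=A^{(\ell)}-\mathbb E[A^{(\ell)}\mid\xi]$ and
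$$Y_i^{(\ell)}=\frac1n\sum_{j\ne i}\tilde b_\ell(\xi_i,\xi_j)\bar A^{(\ell)}_{ij}.$$
Then $\langle Y^{(\ell)},Y^{(\ell')}\rangle\to\Gamma_{\ell\ell'}(\tilde b)$ in probability. Indeed, the terms that use the same edge twice have this limiting mean and total variance $O(1/n)$. The other $O(n^3)$ terms are centred and of size $O(n^{-2})$, and each is correlated with only boundedly many of them.

Work on the event of Lemma 8(b). Drop the index $\ell$, write $\Delta=\tilde\xi-\xi$, and define
$$\tilde Z_i=\phi(\tilde\xi_i)+\frac1n\sum_{j\ne i}\tilde b(\tilde\xi_i,\tilde\xi_j)\big(A_{ij}-W(\tilde\xi_i,\tilde\xi_j)\big).$$
Outside an event of probability $o(1)$, we have $\|\bar A\|_{\mathrm{op}}\le C\sqrt n$ and, uniformly in $i$,
$$\frac1n\sum_{j\ne i}(\tilde b\,\partial_1W)(\xi_i,\xi_j)=\phi'(\xi_i)+O(\eta).$$
The polynomial $\tilde b$ is a finite sum of products of one-variable functions. Replacing $\tilde\xi$ by $\xi$ in the coefficients of $\bar A$ therefore changes $\tilde Z$ by a vector of norm $O(n^{-1/2}\|\bar A\|_{\mathrm{op}}\|\Delta\|_\infty)=o(1)$.

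Expand $\phi$ and $W$ to first order. The remainder has norm $o(|\Delta|)$ because $\|\Delta\|_\infty\to0$. The terms $\phi'(\xi_i)\Delta_i$ cancel, leaving
$$\tilde Z_i=\phi(\xi_i)+Y_i-n^{-1/2}\beta(\xi_i)+\mathrm{err}_i,\qquad\beta(x)=n^{-1/2}\sum_j\Delta_j\,(\tilde b\,\partial_2W)(x,\xi_j).$$
Here $|\mathrm{err}|\le C\eta$ for large $n$, with $C$ independent of $\eta$.

Since $n^{-1/2}\sum_j|\Delta_j|\le C$, the random function $\beta$ lies in a bounded equicontinuous family that does not depend on $n$. This family has a finite $\eta$-net in the uniform norm. By the pigeonhole principle, we can choose a deterministic net element $\beta^*$ for each layer so that, with probability bounded below in $n$, the preceding bounds hold and $\|\beta-\beta^*\|_\infty\le\eta$ in all layers. Set $Z_i=\tilde Z_i+n^{-1/2}\beta^*(\tilde\xi_i)$. Then $Z^{(\ell)}$ is a function of $G_\ell$, and on this event
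$$|Z^{(\ell)}-\phi(\xi)-Y^{(\ell)}|\le C\eta\qquad\text{for all }\ell.$$

The smallest ball containing the $Y^{(\ell)}$ has squared radius
$$\max_w\Big\{\sum_\ell w_\ell|Y^{(\ell)}|^2-\Big|\sum_\ell w_\ell Y^{(\ell)}\Big|^2\Big\}.$$
Using also the law of large numbers, we obtain an event $\mathcal E$ with probability bounded below in $n$ on which the following hold:

- the $Z^{(\ell)}$ lie in a common ball of radius $r=\max_w\mathcal R(b,w)^{1/2}+C\eta$;
- $|Z^{(\ell)}-\phi(\xi)|\le C$ for all $\ell$;
- $\prod_i\phi'(\xi_i)\ge e^{-\eta n}$.

**Step 4: rounding.** Put $\sigma=(2\pi e)^{-1/2}e^{-k/n-3\eta}$. Then $\sigma\to0$ and $n\sigma^2\to\infty$. On $\mathcal E$, the density of $\phi(\xi)$ is at most $e^{\eta n}$. Hence every ball $\mathsf B$ of radius $\sigma\sqrt n$ satisfies
$$\mathbb P(\mathcal E,Z^{(\ell)}\in\mathsf B)\le e^{\eta n}\big(\sqrt{2\pi e}\,(\sigma+C/\sqrt n)\big)^n\le e^{-k-\eta n}.$$
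Lemma 5 with $\theta=e^{-\eta n}$ gives
$$\mathsf a_n(k)\ge c_\eta\exp\{-(1+o(1))r^2/(2\sigma^2)\}-2de^{-\eta n}.$$
The last term is negligible because $\sigma^{-2}=o(n)$. Thus $\limsup me^{-2k/n}\le\pi e\,r^2e^{6\eta}$. Let $\eta\to0$, take the infimum over $b$, and apply (10). ∎

## II Background and auxiliary results

### Rounding by ball carving

Let $\omega_N$ be the volume of the unit ball in $\mathbb R^N$. We use the standard bounds $\omega_N\le(2\pi e/N)^{N/2}$ and $c\sqrt N\le\omega_{N-1}/\omega_N\le\sqrt N$. With $\sigma_0=e^{-2}/(2\sqrt{2\pi e})$, the first bound gives
$$\omega_N(2\sigma\sqrt N)^N\le e^{-2N-k}\qquad\text{when }\sigma=\sigma_0e^{-k/N}.\tag{11}$$
In the next two lemmas, the system is nondegenerate, $k\le c_0n^2$, and $Z^{(\ell)}\in\mathbb R^N$ is a function of $G_\ell$.

**Lemma 5.** *Let $\mathcal E$ be an event and let $\theta\le\frac12$. Suppose that $\mathbb P(\mathcal E,Z^{(\ell)}\in\mathsf B)\le\theta e^{-k}$ for all $\ell$ and all balls $\mathsf B$ of radius $\sigma\sqrt N$. For the balls of this radius centred at the $Z^{(\ell)}$, let $\Pi$ be the volume of their intersection divided by that of their union. Then*
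$$\mathsf a_n(k)\ge\mathbb E[\Pi\,1_{\mathcal E}]-2d\theta\,\mathbb P(\mathcal E^c).$$
*Moreover:*

*(i) $1-\Pi\le2\sigma^{-1}\sum_\ell|Z^{(\ell)}-Z^{(1)}|$.*

*(ii) If the $Z^{(\ell)}$ lie in a ball of radius $r$, $N>d$, and $u=(r+\sigma)^2/(N\sigma^2)<1$, then $\Pi\ge c_d(1-u)^{N/2}$.*

*Proof.* Each $Z^{(\ell)}$ has finite range. Draw independent uniform points from a bounded region containing all the possible balls. Let $K_\ell$ be the index of the first point within $\sigma\sqrt N$ of $Z^{(\ell)}$. Given the graphs, these indices agree with probability $\Pi$. Fix a realization of the points for which agreement and $\mathcal E$ occur together with probability at least $\mathbb E[\Pi1_{\mathcal E}]$.

Let $\mathcal H_\ell$ be the event that $K_\ell$ takes a value of probability greater than $e^{-k}$. The hypothesis gives $\mathbb P(\mathcal E\cap\mathcal H_\ell)\le\theta\,\mathbb P(\mathcal H_\ell)$, and hence $\mathbb P(\mathcal E\cap\mathcal H_\ell)\le2\theta\,\mathbb P(\mathcal E^c)$. On $\mathcal H_\ell$, replace $K_\ell$ by the graph $G_\ell$ itself. This produces $k$-keys and proves the main bound.

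For (i), translating a ball by a vector $v$ removes volume at most $|v|$ times the volume of its central section. The union minus the intersection is covered by the symmetric differences with the first ball.

For (ii), put the centre of the ball of radius $r$ at the origin, and choose a $d$-dimensional subspace containing all the $Z^{(\ell)}$. The intersection contains the product of a ball of radius $\sigma$ in this subspace and a ball of radius $\sigma\sqrt{N(1-u)}$ in its orthogonal complement. The claim follows from $\omega_{N-d}/\omega_N\ge c_dN^{d/2}$. ∎

**Lemma 6.** *If $\zeta$ is uniform on $[0,1]^N$ and $\mathbb E|Z^{(\ell)}-\zeta|\le s$ for all $\ell$, then $\mathsf a_n(k)\ge1-Cse^{k/N}$.*

*Proof.* Take $\sigma=\sigma_0e^{-k/N}$ and $\mathcal E=\{\max_\ell|Z^{(\ell)}-\zeta|\le\sigma\sqrt N\}$. By (11), Lemma 5 applies with $\theta=e^{-2N}$. Markov's inequality and part (i) bound both $\mathbb P(\mathcal E^c)$ and $\mathbb E(1-\Pi)$ by $Cs/\sigma$. ∎

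### Estimation of the latent positions

Let $W$ be the graphon of one layer of a regular system.

**Lemma 7.** *Let $(X,X')$ have uniform marginals on $[0,1]$, and let $(Y,Y')$ be an independent copy. In $L^2$ norms,*
$$\min\{\|X'-X\|,\|1-X'-X\|\}\le C\,\|W(X',Y')-W(X,Y)\|.$$

*Proof.* First suppose that the right side vanishes. For points $(x,x')$ and $(u,u')$ in the support of the coupling, continuity gives
$$\|W(x,\cdot)-W(u,\cdot)\|=\|W(x',\cdot)-W(u',\cdot)\|.$$
By (1), the support is the graph of a bijection. It is compact, so this bijection is a measure-preserving homeomorphism of $[0,1]$. It is therefore the identity or $x\mapsto1-x$. In the second case, $W$ is invariant under that reflection.

Now suppose that the ratio of the two sides is unbounded along a sequence of couplings. Pass to a weakly convergent subsequence, and reflect $X'$ if necessary. Then $0<\delta:=\|X'-X\|\to0$ and the norm on the right is $o(\delta)$. Put
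$$U=W(X',Y)-W(X,Y),\qquad V=W(X,Y')-W(X,Y).$$
By (1), $\|U\|=\|V\|\ge c\delta$. Let $\omega$ be a bounded modulus of continuity of $\nabla W$. The difference between $W(X',Y')-W(X,Y)$ and $U+V$ is at most $|X'-X|\,\omega(|Y'-Y|)$, which has norm $o(\delta)$.

Taylor expansion and independence give
$$\mathbb E[UV]=\mathbb E\big[(X'-X)(Y'-Y)(\partial_1W\,\partial_2W)(X,Y)\big]+o(\delta^2).$$
Since $\mathbb E(X')^{a+1}=\mathbb EX^{a+1}$, we have $\mathbb E[(X'-X)X^a]=O(\delta^2)$ for every integer $a\ge0$. Approximating $\partial_1W\,\partial_2W$ uniformly by polynomials shows that $\mathbb E[UV]=o(\delta^2)$. Hence $\|U+V\|\ge c\delta$, a contradiction. ∎

Write $\operatorname{dist}(u,u')=\min\{|u-u'|,|\mathbf 1-u-u'|\}$.

**Lemma 8.** *Consider a regular system.*

*(a) Each layer has an estimator $\hat\xi^{(\ell)}\in[0,1]^n$ with $\mathbb E\operatorname{dist}(\hat\xi^{(\ell)},\xi)^2\le C$.*

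*(b) Each layer has an estimator $\tilde\xi^{(\ell)}\in[0,1]^n$ such that, with probability at least $c$, both $|\tilde\xi^{(\ell)}-\xi|\le C$ and $\|\tilde\xi^{(\ell)}-\xi\|_\infty\le Cn^{-1/8}$ hold for all $\ell$.*

*Proof.* (a) Write $W[u]=(W(u_i,u_j))_{i<j}$, and regard $A$ as a vector with the same indices. Let $\mathcal U$ be the set of rearrangements of $(0,\frac1n,\dots,\frac{n-1}n)$. For $u,u'\in\mathcal U$, choose a uniform index $I$ and add the same uniform variable on $[0,1/n]$ to $u_I$ and $u'_I$. Lemma 7, applied to this coupling, gives
$$\operatorname{dist}(u,u')\le C\big(1+n^{-1/2}|W[u]-W[u']|\big).\tag{12}$$

Let $\mathcal N$ be a maximal $1$-separated subset of $\mathcal U$ in Euclidean distance. Let $\hat\xi$ minimize $|A-W[u]|$ over $\mathcal N$, and let $u^*\in\mathcal N$ be nearest to $\xi$. Each uniform order statistic has mean squared distance $O(1/n)$ from its grid point, so $\mathbb E|u^*-\xi|^2\le C$. Thus $s_*=|W[u^*]-W[\xi]|$ satisfies $\mathbb Es_*^2\le Cn$.

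Condition on $\xi$, and put $s(u)=|W[u]-W[u^*]|$. If $s(u)\ge4s_*$ and $u$ fits at least as well as $u^*$, then
$$\langle A-W[\xi],\,W[u]-W[u^*]\rangle\ge s(u)^2/4.$$
By Hoeffding's inequality, this has probability at most $e^{-s(u)^2/8}$. By (12) and a volume comparison, at most $(Cj)^n$ points of $\mathcal N$ satisfy $s(u)\le(j+1)\sqrt n$, for each integer $j\ge1$. For integers $t$ larger than a constant, it follows that
$$\mathbb P\big(s(\hat\xi)\ge\max(4s_*,t\sqrt n)\mid\xi\big)\le\sum_{j\ge t}(Cj)^ne^{-nj^2/8}\le e^{-t}.$$
Hence $\mathbb Es(\hat\xi)^2\le Cn$. Inequality (12) and the triangle inequality prove (a).

(b) Apply Markov's inequality, and then the pigeonhole principle over the $2^d$ choices of reflections. After a deterministic choice of reflections, $\max_\ell|\hat\xi^{(\ell)}-\xi|\le C$ with probability at least $2^{-d-1}$. In each layer, let $\check\xi_i$ minimize
$$x\longmapsto\frac1{n-1}\sum_{j\ne i}\big(A_{ij}-W(x,\hat\xi_j)\big)^2.$$
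On that event, replacing $\hat\xi_j$ by $\xi_j$ changes this criterion by $O(n^{-1/2})$ uniformly.

Given $\xi_i$, the resulting summands are independent. Their mean is $\|W(x,\cdot)-W(\xi_i,\cdot)\|_{L^2}^2$ plus a term that does not depend on $x$. Hoeffding's inequality on a grid of mesh $1/n$ bounds the deviation by $O(n^{-1/4})$, uniformly in $i$ and $x$, with probability tending to one. By (1), $\max_i|\check\xi_i-\xi_i|\le C_2n^{-1/8}$ for a constant $C_2$.

Let $\tilde\xi_i$ be the point of $[0,1]\cap[\check\xi_i-C_2n^{-1/8},\check\xi_i+C_2n^{-1/8}]$ nearest to $\hat\xi_i$. This interval contains $\xi_i$, so $|\tilde\xi_i-\xi_i|\le\min\{|\hat\xi_i-\xi_i|,\,2C_2n^{-1/8}\}$. Both bounds follow. ∎
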